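\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bH}{\mathbb{H}}

\title{Flushtron: Budgeted Online Kernel Learning\\ with Optimal Mistake Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many mistakes an online kernel classifier must make when it can store only $B$ examples. Let $L_T(f)$ be the cumulative hinge loss of a hypothesis $f$ of norm at most $U$, and let $u=U/\sqrt{B+1}$. The mistake bound of Ahpatron (Liao et al., 2024) has coefficient $1+12U/\sqrt B$ on $L_T(f)$ and requires $U\le\sqrt B/4$. We prove that, for every $u<1$, the best coefficient is exactly $\frac{1}{1-u}$ for deterministic learners and exactly $\frac{1}{2(1-u)}$ for randomized learners facing an adaptive adversary. No finite coefficient is possible for $u\ge1$. Both optima are attained without knowing $U$, using $B$ kernel evaluations per round. The deterministic algorithm also has the best possible additive term. Finally, we show that an excess of order $u$ over $\frac12$ is unavoidable even for i.i.d.\ examples and the Gaussian kernel, once $U\ge2$.
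\end{abstract}

\section{Introduction}

An online kernel classifier represents its hypothesis by a set of past examples, called the active set. On noisy data this set keeps growing, and so do the memory and the prediction time. A budgeted learner caps its size at $B$. Its set of mistakes $M_T$ is compared with the cumulative hinge loss $L_T(f)$ of a hypothesis $f$ in the ball $\bH$ of radius $U$ of the reproducing kernel Hilbert space (RKHS), through a bound
\begin{equation}\label{eq:form}
|M_T|\le a\,L_T(f)+b .
\end{equation}
Neither $a$ nor $b$ depends on the number of rounds $T$. On a long noisy sequence, the \emph{coefficient} $a$ therefore governs the error rate.

Write $\bar u=U/\sqrt B$. Forgetron \citep{Dekel2005,Dekel2008} has $a=4$ for $U=\frac14\sqrt{(B+1)/\ln(B+1)}$. The same work shows that a budget of $B$ is too small to compete with norm $\sqrt{B+1}$. The Randomized Budget Perceptron (RBP) of \citet{CesaBianchi2006} has $a=\frac{1+\bar u}{1-\bar u}$ in expectation, for $U<\sqrt B$. \citet{Liao2024} removed the logarithm of Forgetron with a deterministic algorithm, Ahpatron. Their main result (Theorem~4 there) states that, for $B\ge50$ and $U\le\sqrt B/4$,
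\begin{equation}\label{eq:ahpatron}
|M_T|\le L_T(f)+\max\left\{12\bar u L_T(f)+\overline\Delta,\ \ 0.9\bar uL_T(f)+\frac{\|f\|^2}{2\bar u}+\underline\Delta\right\}.
\end{equation}
The terms $\overline\Delta,\underline\Delta\le0$ depend on the run of Ahpatron and can vanish.

These results leave two gaps. The deterministic bounds cover only a quarter of the range of norms that is not known to be impossible. Moreover, the coefficients are all larger than $1$, and none is known to be optimal. This leads to the question: \emph{what is the smallest coefficient that a budget of $B$ permits against norm $U$?}

We answer it exactly for deterministic learners, and for randomized learners facing an adaptive adversary. Our algorithms empty the active set when it overflows. The analysis compares the learner with $f$ separately on each epoch of $B+1$ updates. At the right coefficient, a complete epoch pays for its own restart, so only the last epoch contributes to the additive term.

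\subsection{Main Results}

Throughout, $B\ge1$, $U>0$ and $u=U/\sqrt{B+1}$.

\subsubsection*{Mistake Bound of FWP}
The flush-when-full Perceptron (FWP) is deterministic and has no parameter other than $B$. For all $U<\sqrt{B+1}$ and all $f\in\bH$, it satisfies
\begin{equation}\label{eq:main-det}
|M_T|\le\frac{L_T(f)}{1-u}+\frac{\|f\|^2}{4u(1-u)}.
\end{equation}
In fact, it satisfies every bound of the form \eqref{eq:form} that any deterministic learner with the same budget can guarantee (Theorems~\ref{thm:fwp} and~\ref{thm:lower}).

\subsubsection*{Mistake Bound of Flushtron}
Flushtron combines flushing with aggressive updates and randomized predictions. It halves the coefficient and keeps the additive term (Theorem~\ref{thm:flushtron}):
\begin{equation}\label{eq:main-rand}
\E|M_T|\le\frac{L_T(f)}{2(1-u)}+\frac{\|f\|^2}{4u(1-u)}.
\end{equation}
The coefficient is below $1$ as soon as $B+1>4U^2$. We know of no earlier budgeted online learner with a proved coefficient below $1$.

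\subsubsection*{Matching Lower Bounds}
The coefficient in \eqref{eq:main-det} is optimal for deterministic learners, and the one in \eqref{eq:main-rand} is optimal against an adversary who sees the learner's state (Theorem~\ref{thm:lower}). For $2\le U\le\frac12\sqrt{B+1}$, the best coefficient remains $\frac12+\Theta(u)$ when the examples are i.i.d.\ (Theorem~\ref{thm:iid}).

\subsubsection*{Parameter-Free Mistake Bound}
Flushtron takes $U$ as an input. A variant that learns its step size attains the coefficient of \eqref{eq:main-rand} with $U=\|f\|$, simultaneously for all $\|f\|<\sqrt{B+1}$. The price is a logarithmic factor and a constant in the additive term (Theorem~\ref{thm:ada}).

\subsection{Related Work}

Besides the work above, \citet{Sutskever2009} analyzed Forgetron and RBP as regularized gradient methods and obtained bounds similar to the original ones. Other papers bound the regret in a convex loss on a budget \citep{Zhao2012,Li2022,Li2023,Li2024}. In particular, \citet{Li2024} give upper and lower bounds on the regret that scale as $L_T(f)/\sqrt B$ for a class of smooth losses. A lower bound on such a regret does not imply a lower bound on mistakes, and these results do not identify constants. In the batch setting, \citet{Cotter2013} showed that a number of support vectors proportional to $\|f\|^2$ is necessary and sufficient, using a randomized classification rule.

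The ingredients of our algorithms are known. Restarting is discussed as a budget maintenance rule by \citet{Li2024}, and it is the flush-when-full rule of paging \citep{Karlin1988}. Randomized rounding of a prediction in $[-1,1]$ is standard \citep{Orabona2019}. Without a budget, \citet{Hoeven2020} used the gap between randomized mistakes and surrogate losses to obtain additive terms independent of $T$; see also \citet{Sakaue2024}. Our step size rule follows the betting approach to parameter-free learning \citep{McMahan2014,Orabona2016}. The adversary in Theorem~\ref{thm:lower} is that of \citet{Dekel2008}, with signs added and the comparator rescaled. Our contributions are the sharp analysis, a tuning rule that loses nothing in the coefficient, and the i.i.d.\ lower bound.

\section{Problem Setting and Preliminaries}

\subsection{Notations}

Let $\kappa$ be a positive semidefinite kernel on $\mathcal X\subseteq\mathbb R^d$ with $\kappa(\x,\x)\le1$. Its RKHS is $\cH$, with norm $\|\cdot\|$, and $\bH=\{f\in\cH:\|f\|\le U\}$. The examples are $(\x_t,y_t)\in\mathcal X\times\{-1,1\}$ for $t\in[T]=\{1,\dots,T\}$. We write $(s)_+=\max\{s,0\}$ and
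\[
z_t=y_t\kappa(\x_t,\cdot),\qquad \ell_t(f)=(1-\langle f,z_t\rangle)_+,\qquad L_T(f)=\sum_{t=1}^T\ell_t(f).
\]
Thus $\|z_t\|\le1$ and $\langle f,z_t\rangle=y_tf(\x_t)$. We set $n=B+1$, so that $u=U/\sqrt n$.

\subsection{Budgeted Online Kernel Learning}

In round $t$ the adversary chooses $(\x_t,y_t)$, the learner predicts $\hat y_t\in\{-1,1\}$, and $y_t$ is revealed. Let $M_T=\{t\in[T]:\hat y_t\ne y_t\}$.

A \emph{budget-$B$ learner} enters round $t$ with an active set $S_t$ of at most $B$ past examples. Its prediction depends on $\x_t$ only through $\kappa(\x_t,\x_t)$ and the values $\kappa(\x,\x_t)$ for $(\x,y)\in S_t$. It may keep any other state and update that state arbitrarily at the end of the round. The definition covers every algorithm whose hypothesis is spanned by its active set, including Forgetron, RBP and Ahpatron. It does not cover random features or synthetic support points.

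An \emph{adaptive} adversary knows the learner's state at the start of round $t$, but not the random bits used in that round. An \emph{oblivious} adversary fixes the sequence in advance. For deterministic learners the two are equivalent.

For $a\ge0$ and $b\in\mathbb R$, a learner has \emph{guarantee $(a,b)$} if
\[
\E|M_T|\le a\,\E L_T(f)+b
\]
for every domain and kernel as above, every $T\ge0$, every adversary of the given type and every fixed $f\in\bH$. We denote by $a_{\rm det}$, $a_{\rm ada}$ and $a_{\rm obl}$ the infimum of the achievable coefficients $a$ in three cases: deterministic learners, randomized learners against adaptive adversaries, and randomized learners against oblivious adversaries. Each is a function of $U$ and $B$.

\subsection{Perceptron with Restarts}

Our algorithms maintain $w_t=\sum_{(\x,y)\in S_t}y\kappa(\x,\cdot)$, where $S_t$ is a multiset and $S_1=\emptyset$. They change $S_t$ only in \emph{update rounds}. In such a round they either store the current example or \emph{flush}, which sets $S_{t+1}=\emptyset$.

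The flushes divide the rounds into epochs $1,\dots,J$. A round with a flush is the last update round of its epoch. Epochs $1,\dots,J-1$ end with a flush and are \emph{closed}. Epoch $J$ is \emph{open} and may be empty. Let $E_j$ be the set of update rounds of epoch $j$, and define
\[
k_j=|E_j|,\qquad v_j=\sum_{t\in E_j}z_t,\qquad s_j=\sum_{t\in E_j}\langle w_t,z_t\rangle,\qquad L^{(j)}(f)=\sum_{t\in E_j}\ell_t(f).
\]
The sets $E_j$ are disjoint, so $\sum_jL^{(j)}(f)\le L_T(f)$. The following lemma is the classical Perceptron calculation \citep{Novikoff1962}, applied to one epoch.

\begin{lemma}\label{lem:epoch}
For every epoch $j$ and every $f\in\cH$,
\[
\|v_j\|^2\le k_j+2s_j\qquad\text{and}\qquad L^{(j)}(f)\ge\big(k_j-\|f\|\,\|v_j\|\big)_+ .
\]
\end{lemma}

All proofs are in the appendix.

\section{FWP}

FWP runs Perceptron until an update is due while the active set is full, and then starts afresh (Algorithm~\ref{alg:fwp}). The example that triggers the flush is never stored, but it still counts against the comparator. Each closed epoch therefore has $B+1$ updates, which is why the analysis reaches the threshold $\sqrt{B+1}$.

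\begin{algorithm}[ht]
\caption{FWP}\label{alg:fwp}
\begin{algorithmic}[1]
\Require $B$
\State $w\gets0$, $S\gets\emptyset$
\For{$t=1,\dots,T$}
\State Receive $\x_t$, predict $\hat y_t=\mathrm{sign}(w(\x_t))$ with any tie rule, and receive $y_t$
\If{$y_tw(\x_t)\le0$}
\If{$|S|<B$}
\State $w\gets w+y_t\kappa(\x_t,\cdot)$, and add $(\x_t,y_t)$ to $S$
\Else
\State $w\gets0$, $S\gets\emptyset$
\EndIf
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

For $a>1$ and $F\ge0$, define
\[
A(a,F)=\max_{r\in\{0,1,\dots,B\}}\Big\{r-a\big(r-F\sqrt r\big)_+\Big\}.
\]
This function is nondecreasing in $F$.

\begin{theorem}\label{thm:fwp}
Let $U<\sqrt{B+1}$ and $a\ge\frac1{1-u}$. For every sequence of examples and every $f\in\bH$, FWP satisfies
\[
|M_T|\le a\,L_T(f)+A(a,\|f\|)\le a\,L_T(f)+\frac{a^2}{4(a-1)}\|f\|^2 .
\]
\end{theorem}

The choice $a=\frac1{1-u}$ gives \eqref{eq:main-det}. Taking $u=\frac12$ in \eqref{eq:main-det} gives the following.

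\begin{corollary}
FWP satisfies $|M_T|\le2L_T(f)+\|f\|^2$ whenever $\|f\|\le\frac12\sqrt{B+1}$.
\end{corollary}

This is the standard bound for Perceptron with unlimited memory \citep{Dekel2008}, with the same constants.

\section{Flushtron}

A deterministic learner can be made to err on every instance about which it knows nothing. A coin flip errs on only half of them. Flushtron interpolates between a coin flip and a deterministic prediction. Given a step size $\lambda>0$, it uses the hypothesis $f_t=\lambda w_t$ and draws $\hat y_t$ with
\begin{equation}\label{eq:round}
\Pr[\hat y_t=1]=\frac{1+\mathrm{clip}(f_t(\x_t))}{2},\qquad \mathrm{clip}(s)=\max\{-1,\min\{1,s\}\}.
\end{equation}
It updates whenever $y_tf_t(\x_t)<1$, whatever the outcome of the draw (Algorithm~\ref{alg:flushtron}). Its state is thus a deterministic function of the past examples.

\begin{algorithm}[ht]
\caption{Flushtron}\label{alg:flushtron}
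\begin{algorithmic}[1]
\Require $B$, $\lambda$
\State $w\gets0$, $S\gets\emptyset$
\For{$t=1,\dots,T$}
\State Receive $\x_t$, set $f_t=\lambda w$, draw $\hat y_t$ by \eqref{eq:round}, and receive $y_t$
\If{$y_tf_t(\x_t)<1$}
\If{$|S|<B$}
\State $w\gets w+y_t\kappa(\x_t,\cdot)$, and add $(\x_t,y_t)$ to $S$
\Else
\State $w\gets0$, $S\gets\emptyset$
\EndIf
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Both algorithms use at most $B$ kernel evaluations per round. For the usual kernels, their memory and per-round time are $O(dB)$. Ahpatron needs $O(dB+B^2)$ memory and amortized time because it inverts a kernel matrix.

\section{Theoretical Analysis}

Let $p_t$ be the probability of a mistake in round $t$, given the past and $(\x_t,y_t)$. Let $P_T=\sum_{t=1}^Tp_t$. We will bound $P_T$ on every sequence of examples. The next lemma turns such a bound into a mistake bound, in expectation and with high probability.

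\begin{lemma}\label{lem:round}
Under the rule \eqref{eq:round}, $p_t\le\frac12\ell_t(f_t)$. Against any adaptive adversary, $\E|M_T|=\E P_T$. Moreover, for any fixed $\eta>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|M_T|\le\Big(1+\frac\eta2\Big)\Big(P_T+\frac1\eta\ln\frac1\delta\Big).
\]
\end{lemma}

\begin{theorem}[Mistake Bound]\label{thm:flushtron}
Let $U<\sqrt{B+1}$ and $\lambda=\frac u{1-u}$. For every sequence of examples and every $f\in\bH$, Flushtron satisfies
\[
P_T\le\frac12\sum_{t=1}^T\ell_t(f_t)\le\frac{L_T(f)}{2(1-u)}+\frac{\|f\|^2}{4u(1-u)} .
\]
\end{theorem}

For example, $\lambda=1$ gives $P_T\le L_T(f)+\|f\|^2$ for all $\|f\|\le\frac12\sqrt{B+1}$.

\subsection{Lower Bounds}

\begin{theorem}[Adaptive Adversaries]\label{thm:lower}
If a deterministic budget-$B$ learner has guarantee $(a,b)$, then
\[
U<\sqrt{B+1},\qquad a\ge\frac1{1-u},\qquad b\ge A(a,U).
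\]
If a randomized budget-$B$ learner has guarantee $(a,b)$ against adaptive adversaries, then $(2a,2b)$ satisfies the same conditions. Both statements hold already for the linear kernel in $\mathbb R^{B+1}$.
\end{theorem}

By Theorem~\ref{thm:fwp}, FWP has guarantee $(a,b)$ whenever these three conditions hold. They therefore describe all deterministic guarantees, and one algorithm attains them for all $U$ at once.

One might hope that the dependence on $u$ comes only from the adversary's knowledge of the active set. The next theorem shows that it persists for i.i.d.\ examples.

\begin{theorem}[I.I.D.\ Examples]\label{thm:iid}
Suppose that a randomized budget-$B$ learner has guarantee $(a,b)$ on i.i.d.\ sequences. Then $U<\sqrt{B+1}$. If also $U>1$, then
\[
a\ge\frac1{2-\gamma},\qquad\text{where }\gamma=\frac{U-1}{\sqrt{B+1}-1}.
\]
For $1<U<\sqrt{B+1}$, the bound on $a$ holds even if the guarantee is required only for the Gaussian kernel of a fixed width, in all dimensions.
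\end{theorem}

\begin{corollary}\label{cor:optimal}
If $U\ge\sqrt{B+1}$, then $a_{\rm det}=a_{\rm ada}=a_{\rm obl}=\infty$. Otherwise,
\[
a_{\rm det}=\frac1{1-u},\qquad a_{\rm ada}=\frac1{2(1-u)},
\]
and both values are attained. If $2\le U\le\frac12\sqrt{B+1}$, then $\frac12+\frac u8\le a_{\rm obl}\le\frac12+u$.
\end{corollary}

In particular, coefficient $1$ is achievable against adaptive adversaries if and only if $B+1\ge4U^2$.

\subsection{Comparison with Previous Results}

Table~\ref{tab:compare} lists the worst-case coefficients.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Algorithm&Type&Range of $U$&Coefficient of $L_T(f)$\\
\midrule
Forgetron&deterministic&$U\le\frac14\sqrt{(B+1)/\ln(B+1)}$&$4$\\
Ahpatron&deterministic&$U\le\frac14\sqrt B$, $B\ge50$&$1+12\bar u$\\
FWP&deterministic&$U<\sqrt{B+1}$&$1/(1-u)$\\
\midrule
RBP&randomized&$U<\sqrt B$&$(1+\bar u)/(1-\bar u)$\\
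Flushtron&randomized&$U<\sqrt{B+1}$&$1/(2-2u)$\\
\bottomrule
\end{tabular}
\caption{Here $u=U/\sqrt{B+1}<\bar u=U/\sqrt B$. The proof for Ahpatron gives $1/(1-3\bar u)$ before it is simplified to $1+12\bar u$.}
\label{tab:compare}
\end{table}

The gain over Ahpatron does not come at the expense of the additive term. Let $\bar u\le\frac14$, and let $X$ be the maximum in \eqref{eq:ahpatron} with $\overline\Delta=\underline\Delta=0$. Applying \eqref{eq:main-det} with the radius $\bar u\sqrt{B+1}\ge U$, we find that FWP satisfies
\begin{align*}
|M_T|-L_T(f)&\le\frac43\bar uL_T(f)+\frac{\|f\|^2}{3\bar u}\\
&=\frac23\Big(0.9\bar uL_T(f)+\frac{\|f\|^2}{2\bar u}\Big)+\frac{11}{180}\cdot12\bar uL_T(f)\le\frac34X .
\end{align*}
At $U=\sqrt B/4$, the worst-case bound of Ahpatron is $\max\{4L_T(f),\,1.225L_T(f)+2\|f\|^2\}$. The bounds of FWP and Flushtron are, respectively,
\[
\tfrac43L_T(f)+\tfrac43\|f\|^2\qquad\text{and}\qquad\tfrac23L_T(f)+\tfrac43\|f\|^2 .
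\]

\begin{remark}
The terms $\overline\Delta$ and $\underline\Delta$ are proportional to the number of rounds in which Ahpatron has a small positive margin. They vanish on the sequences that prove Theorem~\ref{thm:lower}, where all its margins are zero. \citet{Liao2024} also give a bound in terms of the projection errors of their algorithm. Such quantities depend on the run, so our comparison concerns guarantees in terms of $L_T(f)$, $\|f\|$, $U$ and $B$. We do not claim fewer mistakes on every sequence.
\end{remark}

\subsection{A Refined Result}

The step size in Theorem~\ref{thm:flushtron} depends on $U$. Running several step sizes in parallel would split the budget and spoil the coefficient. Instead, we adjust a single step size between epochs.

\emph{Ada-Flushtron} is Algorithm~\ref{alg:flushtron} with two changes.
\begin{enumerate}
\item It keeps the sum $s$ of $y_tw_t(\x_t)$ over the update rounds of the current epoch. In an update round, it first adds the current term to $s$. It then flushes if $|S_t|=B$ or $s\ge8n$, and stores the example otherwise.
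\item In epoch $j$ it uses the step size $\lambda_j$, where
\begin{equation}\label{eq:step}
\lambda_1=\frac1{2n},\qquad\lambda_{j+1}=\lambda_j\Big(1+\frac{s_j}{4n}\Big).
\end{equation}
\end{enumerate}
The only input is $B$, and the cost per round is unchanged.

\begin{theorem}[Parameter-Free Mistake Bound]\label{thm:ada}
For $f\in\cH$ with $\|f\|<\sqrt{B+1}$, let
\[
u_f=\frac{\|f\|}{\sqrt{B+1}},\qquad D_f=\frac{\|f\|\sqrt{B+1}}{1-u_f}.
\]
On every sequence of examples, and simultaneously for all such $f$, Ada-Flushtron satisfies
\[
P_T\le\frac{L_T(f)}{2(1-u_f)}+2D_f\ln D_f+1,
\]
where $0\ln0=0$.
\end{theorem}

Flushtron tuned with $U=\|f\|$ has the same coefficient and the additive term $D_f/4$. Tuning a parameter online usually adds a term that grows with the number of epochs. Here there is no such term, because the gain of the comparator in an epoch is bounded by a concave function of $s_j$, and its curvature absorbs the cost of \eqref{eq:step}.

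\section{Conclusion}

For $u=U/\sqrt{B+1}<1$, the best coefficient of the hinge loss on a budget is $\frac1{1-u}$ for deterministic learners and half of that for randomized learners facing an adaptive adversary. Flushing the active set attains both values, without knowledge of $U$.

We have not determined $a_{\rm obl}$ exactly. For $1\ll U\ll\sqrt B$, our bounds are $\frac12+\frac u4$ and $\frac12+\frac u2$ to first order, and choosing the active set at random might improve the latter. Our results also concern the worst case, and we report no experiments. Rules that retain information, such as the projection of Ahpatron, may do better on benign data. It would be useful to combine them with the optimal coefficients.

\appendix

\section{Notations}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation&Meaning\\
\midrule
$n$, $u$&$B+1$ and $U/\sqrt n$\\
$z_t$&$y_t\kappa(\x_t,\cdot)$\\
$w_t$&the sum of $z_\tau$ over the earlier update rounds of the current epoch\\
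$E_j$, $k_j$&the update rounds of epoch $j$ and their number, $k_j\le n$\\
$v_j$, $s_j$&$\sum_{t\in E_j}z_t$ and $\sum_{t\in E_j}\langle w_t,z_t\rangle$\\
$L^{(j)}(f)$&$\sum_{t\in E_j}\ell_t(f)$\\
$J$&the index of the open epoch\\
$P_T$&the sum of the conditional mistake probabilities\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Lemma \ref{lem:epoch}}

\begin{proof}
For $t\in E_j$ we have $w_t=\sum_{\tau\in E_j,\,\tau<t}z_\tau$ and
\[
\|w_t+z_t\|^2-\|w_t\|^2=2\langle w_t,z_t\rangle+\|z_t\|^2\le2\langle w_t,z_t\rangle+1 .
\]
Summed over $t\in E_j$, the left side telescopes to $\|v_j\|^2$. This proves the first claim.

Since $\ell_t(f)\ge1-\langle f,z_t\rangle$, the Cauchy--Schwarz inequality gives
\[
L^{(j)}(f)\ge k_j-\langle f,v_j\rangle\ge k_j-\|f\|\,\|v_j\| .
\]
The second claim follows because $L^{(j)}(f)\ge0$.
\end{proof}

\section{Proof of Theorem \ref{thm:fwp}}

\begin{proof}
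Let $F=\|f\|\le U$. FWP updates only when $\langle w_t,z_t\rangle\le0$, so $s_j\le0$. Lemma~\ref{lem:epoch} gives $\|v_j\|\le\sqrt{k_j}$ and
\[
L^{(j)}(f)\ge\big(k_j-F\sqrt{k_j}\big)_+ .
\]
A closed epoch has $k_j=n$, and hence
\[
aL^{(j)}(f)\ge a(n-U\sqrt n)=a(1-u)n\ge k_j .
\]
The open epoch has $k_J\le B$, so $k_J\le aL^{(J)}(f)+A(a,F)$ by the definition of $A$. Every mistake occurs in an update round. Therefore
\[
|M_T|\le\sum_{j=1}^Jk_j\le aL_T(f)+A(a,F).
\]
Finally, for every $r\ge0$,
\[
r-a(r-F\sqrt r)_+\le aF\sqrt r-(a-1)r\le\frac{a^2F^2}{4(a-1)} .\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:round}}

\begin{proof}
The function $\mathrm{clip}$ is odd, so
\[
p_t=\frac{1-\mathrm{clip}(y_tf_t(\x_t))}2=\min\Big\{1,\frac{\ell_t(f_t)}2\Big\}.
\]
The identity $\E|M_T|=\E P_T$ follows from the tower rule.

Let $I_t$ be the indicator of a mistake in round $t$. Given the past and $(\x_t,y_t)$, the expectation of $(1+\eta)^{I_t}$ is $1+\eta p_t\le e^{\eta p_t}$. Iterating gives $\E\big[(1+\eta)^{|M_T|}e^{-\eta P_T}\big]\le1$. By Markov's inequality, with probability at least $1-\delta$,
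\[
|M_T|\ln(1+\eta)\le\eta P_T+\ln\frac1\delta .
\]
The claim follows from $\ln(1+\eta)\ge\frac{\eta}{1+\eta/2}$.
\end{proof}

\section{Proof of Theorem \ref{thm:flushtron}}

\begin{proof}
The first inequality is in Lemma~\ref{lem:round}. For the second, let $F=\|f\|\le U$ and $c=\frac1{1-u}$. Then $c=1+\lambda$ and $c=\lambda/u$.

The loss $\ell_t(f_t)$ equals $1-\lambda\langle w_t,z_t\rangle$ in an update round and $0$ in any other round. The total hinge loss of Flushtron in epoch $j$ is thus $H_j=k_j-\lambda s_j$. By both parts of Lemma~\ref{lem:epoch},
\begin{align*}
H_j-cL^{(j)}(f)
&\le k_j-\frac\lambda2\big(\|v_j\|^2-k_j\big)-c\big(k_j-F\|v_j\|\big)\\
&=-\frac\lambda2k_j+\frac{\lambda F}u\|v_j\|-\frac\lambda2\|v_j\|^2\\
&\le\frac\lambda2\Big(\frac{F^2}{u^2}-k_j\Big).
\end{align*}
A closed epoch has $k_j=n=U^2/u^2\ge F^2/u^2$, so the last expression is at most $0$. For the open epoch it is at most
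\[
\frac{\lambda F^2}{2u^2}=\frac{F^2}{2u(1-u)} .
\]
Summing over the epochs gives
\[
\sum_{t=1}^T\ell_t(f_t)\le\frac{L_T(f)}{1-u}+\frac{F^2}{2u(1-u)},
\]
and we divide by $2$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Take the linear kernel on $\{\pm\e_1,\dots,\pm\e_n\}$, where $\e_1,\dots,\e_n$ is the standard basis of $\mathbb R^n$, and identify $\cH$ with $\mathbb R^n$. Let $(a',b')=(a,b)$ in the deterministic case and $(a',b')=(2a,2b)$ in the randomized case.

Call $i\in[n]$ \emph{free} in round $t$ if neither $\e_i$ nor $-\e_i$ is an instance in $S_t$. A free index exists because $|S_t|<n$. If $i$ is free, both $\e_i$ and $-\e_i$ have kernel value $1$ with themselves and $0$ with every stored instance. The law of $\hat y_t$ is therefore the same for the two examples $(\e_i,1)$ and $(-\e_i,-1)$.

To \emph{play $i$}, the adversary presents whichever of these two examples is more likely to be misclassified. In either case $z_t=\e_i$. A deterministic learner errs surely, and a randomized learner errs with probability at least $\frac12$. If the adversary plays a free index in every round, the guarantee therefore implies
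\begin{equation}\label{eq:lower}
T\le a'\,\E L_T(f)+b'\qquad\text{for every }f\in\bH .
\end{equation}

\emph{The coefficient.} Let the adversary play any free index in each round, and let $f=u\sum_{i=1}^n\e_i$. Then $\|f\|=U$ and $L_T(f)=(1-u)_+T$. Letting $T\to\infty$ in \eqref{eq:lower} gives $a'(1-u)_+\ge1$. Hence $u<1$ and $a'\ge\frac1{1-u}$.

\emph{The additive term.} Let $T=r\in[B]$, and let the adversary play the index $t$ in round $t$. This index is free because it has not appeared before. The hypothesis $f=\frac U{\sqrt r}\sum_{i=1}^r\e_i$ has norm $U$ and $L_r(f)=(r-U\sqrt r)_+$. By \eqref{eq:lower},
\[
b'\ge r-a'(r-U\sqrt r)_+ .
\]
The case $T=0$ gives $b'\ge0$. Thus $b'\ge A(a',U)$.
\end{proof}

\section{Proof of Theorem \ref{thm:iid}}

\begin{proof}
Suppose first that $U\ge\sqrt n$. With the linear kernel, draw each example uniformly from the $2n$ examples $(\e_i,1)$ and $(-\e_i,-1)$, $i\in[n]$. The hypothesis $\sum_i\e_i$ belongs to $\bH$ and has zero loss. In each round some index is free, in the sense of the previous proof. That index is drawn with probability $\frac1n$, and the learner then errs with probability $\frac12$. So $\frac T{2n}\le b$ for all $T$, which is impossible.

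Now let $1<U<\sqrt n$. Then $\gamma\in(0,1)$ and $U=1-\gamma+\gamma\sqrt n$. Put
\[
\rho=\frac{1-\gamma}U\in(0,1),\qquad\text{so that}\qquad1-\rho=\frac{\gamma\sqrt n}U .
\]

\emph{The distribution.} Fix an integer $m>B$ and the kernel $\kappa(\x,\x')=\exp\big(-\|\x-\x'\|_2^2/(2\sigma^2)\big)$ on $\mathbb R^{n+m}$. For $i\in[n+m]$, let $\x^{(i)}=\sigma\sqrt{\ln(1/\rho)}\,\e_i$. Then $\kappa(\x^{(i)},\x^{(i)})=1$, and $\kappa(\x^{(i)},\x^{(k)})=\rho$ for $i\ne k$. Each of the first $n$ instances has label $1$ and probability $\frac1{n+1}$. Each of the other $m$ has label $-1$ and probability $\frac1{m(n+1)}$.

\emph{The learner.} Condition on the state at the start of a round. All instances outside the active set produce the same kernel values. The learner therefore predicts $1$ with the same probability $\pi$ on each of them. At least one positive instance and at least $m-B$ negative instances lie outside the active set. The new example is independent of the state, so the probability of a mistake is at least
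\[
\frac{1-\pi}{n+1}+\frac{\pi(1-B/m)}{n+1}\ge\frac{1-B/m}{n+1}.
\]

\emph{The comparator.} Let $\e_0$ be an additional unit vector, orthogonal to all the $\e_i$. Define
\[
\phi_i=\sqrt\rho\,\e_0+\sqrt{1-\rho}\,\e_i,\qquad
g=\frac{1-\gamma}{\sqrt\rho}\,\e_0+\frac\gamma{\sqrt{1-\rho}}\sum_{i=1}^n\e_i .
\]
Then $\langle g,\phi_i\rangle$ equals $1$ for $i\le n$ and $1-\gamma$ for $i>n$. Also,
\[
\|g\|_2^2=\frac{(1-\gamma)^2}\rho+\frac{\gamma^2n}{1-\rho}=(1-\gamma)U+\gamma\sqrt n\,U=U^2 .
\]
The vectors $\phi_i$ have the same Gram matrix as the functions $\kappa(\x^{(i)},\cdot)$. Write the orthogonal projection of $g$ onto their span as $\sum_i\alpha_i\phi_i$, and let $f=\sum_i\alpha_i\kappa(\x^{(i)},\cdot)$. Then $\|f\|\le U$ and $f(\x^{(i)})=\langle g,\phi_i\rangle$ for all $i$. The hinge loss of $f$ is $0$ on the positive examples and $2-\gamma$ on the negative ones. Hence $\E L_T(f)=\frac{(2-\gamma)T}{n+1}$.

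The guarantee now implies
\[
\frac{(1-B/m)T}{n+1}\le a\,\frac{(2-\gamma)T}{n+1}+b .
\]
Letting $T\to\infty$ gives $a\ge\frac{1-B/m}{2-\gamma}$. Letting $m\to\infty$ completes the proof.
\end{proof}

\section{Proof of Corollary \ref{cor:optimal}}

\begin{proof}
A guarantee on every fixed sequence implies the same guarantee on i.i.d.\ sequences, by averaging. So Theorem~\ref{thm:iid} applies to $a_{\rm obl}$. Since $a_{\rm obl}\le a_{\rm ada}\le a_{\rm det}$, all three are infinite when $U\ge\sqrt n$.

For $U<\sqrt n$, Theorem~\ref{thm:lower} gives the lower bounds on $a_{\rm det}$ and $a_{\rm ada}$. The first is attained by Theorem~\ref{thm:fwp}, and the second by Theorem~\ref{thm:flushtron} and Lemma~\ref{lem:round}.

Finally, let $2\le U\le\frac12\sqrt n$. Then $\gamma\ge\frac{U-1}{\sqrt n}\ge\frac u2$ and $u\le\frac12$, so
\[
\frac12+\frac u8\le\frac12+\frac\gamma4\le\frac1{2-\gamma}\le a_{\rm obl}\le\frac1{2(1-u)}\le\frac12+u .\qedhere
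\]
\end{proof}

\section{Proof of Theorem \ref{thm:ada}}

We begin with the inequality that absorbs the cost of tuning.

\begin{lemma}\label{lem:curv}
For every $\theta\in[-\frac12,9]$, we have $\sqrt{1+2\theta}\le1+4\ln(1+\theta/4)$.
\end{lemma}

\begin{proof}
Let $h(\theta)=1+4\ln(1+\theta/4)-\sqrt{1+2\theta}$, so that $h(0)=0$. For $\theta>-\frac12$, the derivative
\[
h'(\theta)=\frac1{1+\theta/4}-\frac1{\sqrt{1+2\theta}}
\]
has the sign of $1+2\theta-(1+\theta/4)^2=\theta(24-\theta)/16$. Thus $h$ decreases on $[-\frac12,0]$ and increases on $[0,9]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ada}]
Let $\theta_j=s_j/n$. We first check that $\theta_j\in[-\frac12,9]$ for every epoch. Lemma~\ref{lem:epoch} gives $s_j\ge-k_j/2\ge-n/2$. Before each update the running sum $s$ is below $8n$, and the update adds at most $\|w_t\|\le B$. Hence $s_j<9n$. In particular, all step sizes in \eqref{eq:step} are positive.

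Define $\lambda_{J+1}$ by \eqref{eq:step} as well. Put $W_j=4n\lambda_j$ and $W=W_{J+1}>0$. Then
\[
W_1=2,\qquad W_{j+1}-W_j=\lambda_js_j,\qquad\frac{W_{j+1}}{W_j}=1+\frac{\theta_j}4 .
\]
Let $K=\sum_{j=1}^Jk_j$ be the total number of updates.

\emph{The loss of the learner.} As in the proof of Theorem~\ref{thm:flushtron}, the hinge loss of the learner in epoch $j$ is $k_j-\lambda_js_j$. By Lemma~\ref{lem:round},
\begin{equation}\label{eq:wealth}
2P_T\le\sum_{j=1}^J(k_j-\lambda_js_j)=K-W+2 .
\end{equation}

\emph{The loss of the comparator.} We claim that every epoch satisfies
\begin{equation}\label{eq:claim}
\sqrt n\,\|v_j\|\le k_j+4n\ln\frac{W_{j+1}}{W_j}+n\cdot\mathbb I_{j=J}.
\end{equation}
By Lemma~\ref{lem:epoch} and $k_j\le n$, the left side is at most $n\sqrt{1+2\theta_j}$. There are two cases.
\begin{itemize}
\item \textbf{Case 1}: $k_j=n$ or $j=J$. Then $k_j+n\cdot\mathbb I_{j=J}\ge n$, and \eqref{eq:claim} follows from Lemma~\ref{lem:curv}.
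\item \textbf{Case 2}: $k_j<n$ and $j<J$. The epoch was closed because $s_j\ge8n$, so $8\le\theta_j\le9$. Then
\[
\sqrt{1+2\theta_j}\le\sqrt{19}<4.36<4\ln3\le4\ln(1+\theta_j/4),
\]
which gives \eqref{eq:claim}.
\end{itemize}
Summing \eqref{eq:claim} yields $\sqrt n\sum_j\|v_j\|\le K+n+4n\ln(W/2)$. Since $\|f\|=u_f\sqrt n$, Lemma~\ref{lem:epoch} gives
\[
L_T(f)\ge K-\|f\|\sum_{j=1}^J\|v_j\|\ge(1-u_f)K-u_fn\Big(1+4\ln\frac W2\Big).
\]
Write $D=D_f=\frac{u_fn}{1-u_f}$. Dividing by $1-u_f>0$, we obtain
\begin{equation}\label{eq:K}
K\le\frac{L_T(f)}{1-u_f}+D+4D\ln\frac W2 .
\end{equation}

\emph{Combining the two bounds.} By \eqref{eq:wealth} and \eqref{eq:K},
\[
2P_T\le\frac{L_T(f)}{1-u_f}+2+D+\Big(4D\ln\frac W2-W\Big).
\]
If $D=0$, the theorem follows from $W>0$. If $D>0$, the expression in parentheses is largest at $W=4D$, where it equals $4D\ln(2D)-4D$. Therefore
\[
2P_T\le\frac{L_T(f)}{1-u_f}+2+4D\ln D+(4\ln2-3)D .
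\]
Since $4\ln2<3$, we can drop the last term and divide by $2$.
\end{proof}

\end{document}
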